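\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}
\usepackage{xcolor}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dgh}{d_{\mathrm{GH}}}
\newcommand{\dnp}{d_{\mathcal N,p}}
\newcommand{\dnone}{d_{\mathcal N,1}}
\newcommand{\dninf}{d_{\mathcal N,\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{The $L^\infty$ Gromov-Wasserstein distance between spheres\\ and the stability of invariant measures}
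\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the $L^\infty$ Gromov-Wasserstein distance between round spheres for three infinite families of dimensions. The distance from $\sph^1$ to $\sph^{2k}$ and to $\sph^{2k+1}$ is $\pi k/(2k+1)$ for every $k$. For all sufficiently large $m$, the distance from $\sph^m$ to $\sph^{m+1}$ and to $\sph^{m+2}$ is $\frac12\arccos(-\frac1{m+1})$. In particular the distance between $\sph^1$ and $\sph^2$, left open by Chowdhury and M\'emoli, is $\pi/3$. In all these cases the Gromov-Hausdorff distance is attained by a correspondence that preserves volume. We also prove that between a compact symmetric space and an arbitrary compact homogeneous space, the two distances agree up to the logarithm of a covering number. The $L^1$ version of this estimate holds for all weakly symmetric spaces, and there the logarithm is sharp.
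\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and related literature}

The Gromov-Wasserstein (GW) distances $\dnp$ compare two spaces by coupling their measures so as to distort pairwise relations as little as possible \cite{M11,CM19}. They are usually accessed through lower bounds or local optimization. Exact values are needed to judge either method, and round spheres are the standard test case.

Chowdhury and M\'emoli \cite{CM19} applied their sublevel size invariants to spheres and reported the bound $\dninf(\sph^1,\sph^2)\ge0.17$. They pointed out that the value of $\dninf(\sph^m,\sph^n)$, which is also their Gromov-Prokhorov distance with parameter $0$, was not known even for this first pair. Later work on exact values has concerned finite exponents. Arya et al.\ \cite{A23} computed a variant of the GW distance for spheres with the chordal metric, and the quadratic distance for the geodesic metric is studied in \cite{G26}. The central object there is the projection onto an equator. For $p=\infty$ that projection has the largest possible distortion, so something else is required.

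More is known about the Gromov-Hausdorff (GH) distance $\dgh$, which ignores measures. Put $\zeta_m:=\arccos(-\frac1{m+1})$. Lim, M\'emoli and Smith \cite{LMS23} proved that $\dgh(\sph^m,\sph^n)\ge\zeta_m/2$ for $1\le m<n$, with equality when $n\le3$. Adams et al.\ \cite{Ad23} strengthened this bound, and Harrison and Jeffs \cite{HJ23} determined $\dgh(\sph^1,\sph^n)$ for all $n$; see also \cite{MS24,RM24}. Kim, Lim and M\'emoli \cite{KLM26} recently proved that $\dgh(\sph^m,\sph^{m+1})=\zeta_m/2$ for all $m$.

One always has $\dgh\le\dninf$. The reverse inequality asks for an optimal correspondence that also carries one volume measure to the other. This is a real restriction: the basic constructions of \cite{LMS23} send entire Voronoi cells to single points. Behind it lies a general question. The invariant measure of a homogeneous space is determined by its metric, but is it determined \emph{stably}?

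\subsection{Contributions}

Our main results are the identities
\begin{align*}
\dninf(\sph^1,\sph^{2k})=\dninf(\sph^1,\sph^{2k+1})&=\frac{\pi k}{2k+1}&&\text{for all }k\ge1&&\text{(Theorem \ref{thm:circle})},\\
\dninf(\sph^m,\sph^{m+1})=\dninf(\sph^m,\sph^{m+2})&=\frac{\zeta_m}2&&\text{for all }m\ge m_0&&\text{(Theorem \ref{thm:near})}.
\end{align*}
To our knowledge these are the first exact values of $\dninf$ between spheres of distinct positive dimensions. The lower bounds are quoted from \cite{LMS23,Ad23}, and our contribution is the construction of the couplings. The identities strengthen the circle theorem of \cite{HJ23} and, for large $m$, the theorem of \cite{KLM26}. Neither of those results is used. We have not computed the absolute constant $m_0$, and the second identity remains open for $2\le m<m_0$.

We then address the general question. Let $X$ be a compact space in which any two points are exchanged by an isometry, let $Y$ be compact and homogeneous, and let $\e=\dgh(X,Y)$. Theorem \ref{thm:haar} gives
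\[\dnone(X,Y)\le C\e\,(1+\log N_X(\e)),\]
where $N_X$ is the covering number and $C$ is absolute. If $X$ is geodesic, the same bound holds for $\dninf$. Proposition \ref{prop:sharp} shows that the estimate for $\dnone$ is sharp. In particular, two homogeneous spaces of diameter one can be arbitrarily close in the GH sense while all their GW distances exceed a constant. So the identities for spheres are not a consequence of symmetry alone.

\subsection{Organization of the paper}

In \S\ref{sec:prelim} we collect quoted results and elementary tools. The circle is treated in \S\ref{sec:circle}, spheres of nearby dimensions in \S\ref{sec:near}, and homogeneous spaces in \S\ref{sec:haar}. These three sections are independent of each other.

\subsection{Notation and basic terminology}

The unit sphere $\sph^n$ carries its geodesic distance $d$ and its normalized volume $\mu_n$. Euclidean norms are written $|\cdot|$. For $B\subseteq\sph^n$, the open $\rho$-neighborhood of $B$ is $B^\rho$. For a relation $R\subseteq X\times Y$ and $A\subseteq X$, the set of points related to some point of $A$ is $R(A)$. The least number of closed $\e$-balls covering $X$ is $N_X(\e)$, and $W_p$ is the Wasserstein distance. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants implicit in $O(\cdot)$ are also absolute.

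\section{Couplings and relations}\label{sec:prelim}

Let $X,Y$ be compact metric spaces with fully supported probability measures. For a coupling $\mu$ of these measures and a relation $R\subseteq X\times Y$, set
\[\dis_p(\mu):=\|d_X-d_Y\|_{L^p(\mu\otimes\mu)},\qquad \dis(R):=\sup_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.\]
Then $\dnp(X,Y):=\frac12\min_\mu\dis_p(\mu)$. Likewise $\dgh(X,Y):=\frac12\min_R\dis(R)$, where $R$ ranges over closed \emph{correspondences}, i.e.\ closed relations projecting onto both factors. The support of a coupling $\mu$ is a correspondence of distortion $\dis_\infty(\mu)$. Hence
\begin{equation}\label{eq:sandwich}
\dgh(X,Y)\le\dninf(X,Y)\le\tfrac12\dis(R)\qquad\text{whenever some coupling is concentrated on }R.
\end{equation}

\begin{theorem}[\cite{LMS23,Ad23}]\label{thm:lower}
For $1\le m<n$ we have $\dgh(\sph^m,\sph^n)\ge\zeta_m/2$. For $n\in\{2k,2k+1\}$ we have $\dgh(\sph^1,\sph^n)\ge\pi k/(2k+1)$.
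\end{theorem}

\begin{theorem}[Strassen \cite{S65}]\label{thm:strassen}
Let $\mu,\nu$ be Borel measures of equal finite mass on compact metric spaces $X,Y$. A closed relation $R$ carries a coupling of $\mu$ and $\nu$ if and only if $\mu(A)\le\nu(R(A))$ for all closed $A\subseteq X$.
\end{theorem}

\begin{definition}
The \emph{excess} of $a=(x,y)$ and $a'=(x',y')$ in $\sph^m\times\sph^n$ is $\ex(a,a'):=d(x,x')-d(y,y')$. A relation $R$ is \emph{odd} if $-R=R$.
\end{definition}

Note that $\ex(a,-a')=-\ex(a,a')$. Thus, when $a'$ ranges over an odd relation, a bound on either $\ex$ or $-\ex$ is a bound on $|\ex|$. This use of antipodal symmetry comes from \cite{LMS23}.

\begin{lemma}\label{lem:angle}
Let $A,\delta\in[0,\pi]$ and $s\in[0,1]$, and put $\bar\delta:=\min(\delta,\pi/2)$. If $\cos A\ge s-0.95\sin\bar\delta$, then $A-\delta\le\frac\pi2-s-\frac\delta{40}$.
\end{lemma}

\begin{proof}
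The hypothesis gives $\cos A\ge\cos(\frac\pi2+\bar\delta)+s+\bar\delta/40$. Since cosine is decreasing and $1$-Lipschitz, $A\le\frac\pi2+\frac{39}{40}\bar\delta-s$.
\end{proof}

By uniform continuity of $\arccos$, an error $o(1)$ in the hypothesis causes an error $o(1)$ in the conclusion.

\section{The distance from the circle to a sphere}\label{sec:circle}

\begin{theorem}\label{thm:circle}
Let $k\ge1$ and $n\in\{2k,2k+1\}$. Then $\dninf(\sph^1,\sph^n)=\pi k/(2k+1)$.
\end{theorem}

Write $\sph^1=\R/2\pi\Z$, $q:=2k+1$ and $\kappa:=\pi/q$. By \eqref{eq:sandwich} and Theorem \ref{thm:lower}, it suffices to find an odd relation $R$ that carries a coupling and satisfies
\begin{equation}\label{eq:goal}
d(y,y')\le\pi-\kappa+d(x,x')\qquad\text{for all }(x,y),(x',y')\in R.
\end{equation}
This inequality is automatic when $d(x,x')\ge\kappa$.

For odd $n$ we use the nearest-point projection onto the trigonometric moment curve, which M\'emoli and Smith \cite{MS24} proposed as a candidate optimal correspondence. For even $n$ we thicken the cross-polytope cells used in \cite{HJ23}.

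\begin{proof}[Proof of Theorem \ref{thm:circle} for $n=2k+1$]
Define $\Gamma:\sph^1\to\sph^n$ by
\[\Gamma(x):=(k+1)^{-1/2}(\cos x,\sin x,\cos3x,\sin3x,\dots,\cos qx,\sin qx).\]
Put $T_y(x):=\la y,\Gamma(x)\ra$ and $R:=\{(x,y):T_y(x)=\max T_y\}$. Since $\Gamma(x+\pi)=-\Gamma(x)$, this closed relation is odd, and $\max T_y=\|T_y\|_\infty\ge\|T_y\|_{L^2(\mu_1)}=(q+1)^{-1/2}$.

The circle acts on itself by rotations, and on $\sph^n$ by isometries for which $\Gamma$ is equivariant. This action preserves $R$. Lift $\mu_n$ to $R$ by a Borel selection and average over the action. The result is a coupling of $\mu_1$ and $\mu_n$ concentrated on $R$.

We use a lemma of M.~Riesz \cite{R14}. If a real trigonometric polynomial $T$ of degree at most $q$ satisfies $T(x)=\|T\|_\infty$, then $T(x+h)\ge\|T\|_\infty\cos qh$ for $|h|\le\pi/(2q)$. Suppose $d(x,x')=\kappa-2u$ with $0<u\le\kappa/2$, and let $\bar x$ be the midpoint of $x$ and $x'$. The lemma gives
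\[T_y(\bar x),\,T_{y'}(\bar x)\ \ge\ \frac{\sin qu}{\sqrt{q+1}}\ \ge\ \sin u.\]
For the last inequality, note that $\sin qu/\sin u=1+2\sum_{j=1}^k\cos2ju$ decreases on $(0,\kappa/2]$ to $1/\sin(\pi/2q)$. This number equals $\sqrt{q+1}$ for $q=3$, and exceeds $2q/\pi\ge\sqrt{q+1}$ for $q\ge5$. So $y$ and $y'$ both lie within $\frac\pi2-u$ of $\Gamma(\bar x)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle} for $n=2k$]
Extend the standard basis $e_0,\dots,e_{q-1}$ of $\R^q$ to indices $j\in\Z/2q\Z$ by $e_{j+q}=-e_j$. Put $y_j:=\la y,e_j\ra$ and $h_j(y):=\arcsin\frac{y_j+y_{j+1}}{\sqrt2}$. Let $R$ consist of the pairs $(j\kappa+s,y)$ with
\[y_j=\max_iy_i,\qquad|s|\le\kappa/2,\qquad-h_{j-1}(y)\le s\le h_j(y).\]
This relation is odd, and $h_{j-1}(y),h_j(y)\ge0$ whenever $y_j$ is maximal.

Take two of its elements, with data $(j,s)$ and $(j',s')$. If $j$ and $j'$ are neither equal nor adjacent, then $d(x,x')\ge\kappa$. If $j=j'$, then $d(y,y')\le2\arccos q^{-1/2}\le\pi-2q^{-1/2}\le\pi-\kappa$. If $j'=j+1$, the triangle inequality through $(e_j+e_{j+1})/\sqrt2$ gives
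\[d(y,y')\le\pi-h_j(y)-h_j(y')\le\pi-s+s'=\pi-\kappa+d(x,x').\]
Thus \eqref{eq:goal} holds.

It remains to find a coupling. The maps $e_j\mapsto e_{j+1}$ and $e_j\mapsto e_{-j}$, paired with the rotation of the circle by $\kappa$ and its reflection fixing $0$, generate a group of order $4q$ that preserves $R$. The arc $[0,\kappa/2]$ and the cell $\Omega:=\{y:y_0=\max_iy_i,\ y_1\ge y_{-1}\}$ are fundamental domains. So it suffices to couple a uniform $s\in[0,\kappa/2]$ with a uniform $y\in\Omega$ in such a way that $s\le h_0(y)$. The quantile coupling does this provided that
\begin{equation}\label{eq:quantile}
\mathbb P(h_0(y)<s)\le2s/\kappa\qquad\text{for }0\le s\le\kappa/2.
\end{equation}
Put $b:=y_1/y_0\in[-1,1]$. Then $\sin h_0(y)\ge(1+b)/\sqrt{2(q-1+b^2)}$. If $b\ge0$, this is at least $(2q-2)^{-1/2}\ge\sin(\kappa/2)$. Hence $h_0(y)<s$ forces $1+b<\min(1,s\sqrt{2q})$.

Conditionally on $y_0$ being maximal, the vector $\xi=(y_j/y_0)_{j=1}^{q-1}$ has density proportional to $(1+|\xi|^2)^{-q/2}$ on $[-1,1]^{q-1}$. So $b$ has an even density that decreases in $|b|$, and $\mathbb P(1+b<u)\le u/2$ for $0\le u\le1$. Conditioning further on $y_1\ge y_{-1}$ replaces $b$ by the larger of two exchangeable copies, which preserves this bound. The probability in \eqref{eq:quantile} is therefore at most $s\sqrt{q/2}\le2qs/\pi$.
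\end{proof}

\section{The distance between spheres of nearby dimensions}\label{sec:near}

\begin{theorem}\label{thm:near}
There is an $m_0$ such that $\dninf(\sph^m,\sph^n)=\zeta_m/2$ whenever $m\ge m_0$ and $n\in\{m+1,m+2\}$.
\end{theorem}

Throughout this section $N:=m+2$. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in all points considered; for example, $\zeta_m=\frac\pi2+o(1)$. We use three small positive constants $\beta,r,\rho$. They are chosen in this order and do not depend on $m$.

Let $\sph^m$ be the unit sphere of a Euclidean space $E$. Regard $\sph^n$ as the unit sphere of $E\oplus\R$ or of $E\oplus\mathbb C$, and write its points as
\[y=(w,te^{i\theta}),\qquad t=\sqrt{1-|w|^2},\quad\theta\in\Theta.\]
Here $\Theta=\{0,\pi\}$ if $n=m+1$ and $\Theta=\R/2\pi\Z$ if $n=m+2$. When $t=0$, every $\theta\in\Theta$ is allowed. Data attached to a second point $y'$ are primed. We always write $\delta:=d(y,y')$, and $\psi\in[0,\pi]$ for the distance between $\theta$ and $\theta'$. If $|w|,|w'|=O(r)$, then
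\begin{equation}\label{eq:product}
\delta\ge(1-O(r))\sqrt{|w-w'|^2+\psi^2}.
\end{equation}
Indeed $|y-y'|^2\ge|w-w'|^2+4tt'\sin^2\frac\psi2$, and $\delta^2$ has derivative at least $1$ as a function of $|y-y'|^2$. It remains to note that $2\arcsin(\sqrt{tt'}\sin\frac\psi2)$ is concave in $\psi$ and equals $\pi-O(r)$ at $\psi=\pi$.

The coupling will be assembled from three odd relations. An \emph{inner} relation covers the region $|w|\le r$, where the equatorial projection is singular. It has distortion at most $\zeta_m$ and uses little of the volume of $\sph^m$. An \emph{outer} relation covers the rest of $\sph^n$, and a \emph{tilted equator} covers $\sph^m$. Every excess involving one of the last two relations will be below $\pi/2$ by a fixed margin. We can therefore thicken them, and isoperimetry then produces the exact marginals.

\subsection{A rotating simplex}

Take $E:=\{\xi\in\mathbb C^{m+1}:\xi_{m-j}=\bar\xi_j\}$ and $\gamma(s):=(m+1)^{-1/2}(e^{i(m-2j)s})_{j=0}^m$. Then
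\begin{equation}\label{eq:kernel}
\la\gamma(s),\gamma(s+u)\ra=\frac{\sin(m+1)u}{(m+1)\sin u},\qquad|\dot\gamma|^2=\frac{m(m+2)}3.
\end{equation}
Let $U_\theta$ be the orthogonal map that multiplies $\xi_j$ by $e^{i(m-2j)\theta/N}$. It satisfies $\|U_\theta-I\|\le|\theta|$. Define
\[V_\theta:=\Big\{(-1)^j\gamma\Big(\frac{\pi j+\theta}N\Big):j\in\Z/N\Z\Big\}=U_\theta V_0,\qquad\mc V:=\bigcup_{\theta\in\Theta}V_\theta.\]
By \eqref{eq:kernel}, distinct points of $V_\theta$ have inner product $-\frac1{m+1}$, so $V_\theta$ is a regular simplex. We have $V_{\theta+\pi}=-V_\theta$, and each vertex moves with speed at most $1/\sqrt3$. Consequently
\begin{equation}\label{eq:simplex}
d(v,v')\le\zeta_m+\psi/\sqrt3\qquad\text{for }v\in V_\theta,\ v'\in V_{\theta'}.
\end{equation}

Call $(m+1)s/\pi\in\R/(m+1)\Z$ the \emph{position} of $\pm\gamma(s)$. By \eqref{eq:kernel}, two such vectors whose positions are $D$ apart have inner product at most $1/(2D)$ in absolute value. The positions of the points of $V_\theta$ are equally spaced, with gaps less than $1$. The vectors $\gamma(\pi l/(m+1))$, $0\le l\le m$, form an orthonormal basis, and $w_l$ will denote the coordinates of $w\in E$ in this basis.

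Put $\tau:=(\log N)^{-1/4}$, and call a coordinate \emph{large} if $|w_l|>\tau$.

\begin{lemma}\label{lem:sparse}
Let $v\in\mc V$ and $|w|\le1$. If $w$ has no large coordinate with index within $1/\tau$ of the position of $v$, then $\la v,w\ra=o(1)$.
\end{lemma}

\begin{proof}
On those indices $w$ has norm $O(\sqrt\tau)$. On the remaining indices $v$ has norm $O(\sqrt\tau)$.
\end{proof}

\subsection{The inner relation}

Following \cite{LMS23}, we would like to send $y$ to the vertex of $V_\theta$ nearest to $w$. To spread out the mass, we add a displacement depending on $w$. The distortion estimate below tolerates the displacement $\lambda w$ only for $\lambda<1/\sqrt2$, and that map compresses volume exponentially. We need a map that is equally gentle in the directions of the other vertices but expands volume.

Put $\lambda:=0.55$ and $L_k:=\lambda\min(3,N/k)$. The map $w\mapsto(\la w,v\ra)_{v\in V_\theta}$ is a similarity from $E$ onto the zero-sum hyperplane of $\R^N$, with ratio $\sqrt{N/(N-1)}$. Sort these values as $a_1\ge\dots\ge a_N$ and put $g_k:=a_k-a_{k+1}$. Let $Z_\theta(w)$ be the vector whose values are in the same order and have gaps $L_kg_k$. Its sorted values are
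\begin{equation}\label{eq:gaps}
\hat a_j=\sum_{k=1}^{N-1}L_kg_k\big(\mathbf 1_{j\le k}-k/N\big).
\end{equation}
Thus $Z_\theta$ is a homeomorphism of $E$ that is linear on each of the $N!$ chambers given by the orderings. Also $Z_\theta=U_\theta Z_0U_{-\theta}$ and $Z_{\theta+\pi}(-w)=-Z_\theta(w)$.

\begin{lemma}\label{lem:Z}
For large $m$, the map $Z=Z_\theta$ has the following properties.
\begin{enumerate}
\item Its Jacobian is at least $e^{N/20}$.
\item It is $7$-Lipschitz, and $|Z(w)-2\lambda w|\le\lambda|w|$.
\item If $v\in V_\theta$ maximizes $\la w,\cdot\ra$, then $\la Z(w),u\ra\ge-\lambda\la w,v-u\ra$ for all $u\in V_\theta$.
\item If $|w|\le1$ and $u\in V_\theta$, then $\la Z(w),u\ra\ge-\lambda|\la w,u\ra|-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Jacobian is $\prod_{k<N}L_k$, and $\frac1N\sum_k\log L_k\to\log\lambda+\frac23>0.06$.

(2) Summation by parts gives $\hat a_j=L_ja_j+\sum_{k>j}(L_k-L_{k-1})a_k$, up to subtracting the mean. Since $|L_k-L_{k-1}|\le9\lambda/N$, each linear piece has norm at most $12\lambda<7$. Next, $Z(w)-\lambda w$ and $3\lambda w-Z(w)$ lie in a common chamber. Their inner product is nonnegative by Chebyshev's sum inequality, and this is the second assertion.

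(3) By \eqref{eq:gaps}, $\hat a_j\ge-\sum_{k<j}L_kg_kk/N\ge-\lambda(a_1-a_j)$.

(4) Let $j_0:=N-\lceil\sqrt N\rceil$. The sequences $a$ and $\hat a$ are sorted and have bounded norm, so $a_{j_0}\le o(1)$ and $\hat a_{j_0}\ge-o(1)$. This settles the indices $j\le j_0$. For $k\ge j_0$ we have $L_k=\lambda+o(1)$. Hence $\hat a_j=\hat a_{j_0}-\lambda(a_{j_0}-a_j)+o(1)\ge\lambda a_j-o(1)$ for $j>j_0$.
\end{proof}

\begin{definition}
The \emph{inner relation} $\mc I$ consists of the pairs $(x,y)$ with $|w|\le r$ and $x=Z_\theta(w)+\alpha v$. Here $v\in V_\theta$ maximizes $\la w,\cdot\ra$, and $\alpha>0$ is determined by $|x|=1$.
\end{definition}

This relation is odd. We have $|x-v|=O(r)$, and $\alpha\le1$ because $\la Z_\theta(w),v\ra\ge0$.

\begin{lemma}\label{lem:inner}
For large $m$ we have $\dis(\mc I)\le\zeta_m$. Moreover, $\mc I$ is almost everywhere the graph of a map $y\mapsto x$, and the image $\mu_{\mc I}$ of $\mu_n|_{\{|w|\le r\}}$ under this map satisfies $\mu_{\mc I}\le0.1\,\mu_m$.
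\end{lemma}

\begin{proof}
Take two elements of $\mc I$, with $|\theta-\theta'|=\psi$. Let $\bar x,\bar w,\bar v$ be the images of $x,w,v$ under $U_{-\theta}$, and define $\bar x',\bar w',\bar v'$ using $U_{-\theta'}$. Put $b:=|\bar w-\bar w'|\le2r$. Since $\bar x'$ is within $O(r)$ of a vertex,
\[b\le|w-w'|+r\psi,\qquad d(x,x')\le d(\bar x,\bar x')+(1/\sqrt3+O(r))\psi.\]
Suppose $\bar v\ne\bar v'$. Parts (2) and (3) of Lemma \ref{lem:Z}, with the inequality $\la z,z'\ra\ge-\frac14|z-z'|^2$, give
\[\la\bar x,\bar x'\ra\ge-\tfrac1{m+1}-\lambda\la\bar w-\bar w',\bar v-\bar v'\ra-\tfrac{49}4b^2\ge\cos\zeta_m-0.78\,b.\]
Here we used $\lambda\sqrt2<0.78$, with $r$ small and $m$ large. Hence $d(\bar x,\bar x')\le\zeta_m+0.79\,b$, and this is trivially true if $\bar v=\bar v'$. Since $0.79^2+0.59^2<1$, we conclude from \eqref{eq:product} that
\[d(x,x')\le\zeta_m+0.79\,|w-w'|+0.59\,\psi\le\zeta_m+\delta.\]

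The maximizing vertex is unique for almost every $y$. Let $\omega$ be the volume of the unit ball of $E$. Conditionally on $\theta$, the density of $w$ on $\{|w|\le r\}$ is at most $2/\omega$. (It equals $1/\omega$ if $n=m+2$, and is at most $1/(t\omega)$ if $n=m+1$.) Its image under $Z_\theta$ has density at most $2e^{-N/20}/\omega$ and is supported in $\{|z|\le\frac12\}$.

Fix a Borel set $A\subseteq\sph^m$ and a vertex $v$. If $z+\alpha v\in A$, then the projection of $z$ to $v^\perp$ lies in the projection of $A$. The points $z$ of norm at most $\frac12$ with this property have volume at most the area of $A$, which is $(m+1)\omega\mu_m(A)$. Summing over $v$ gives $\mu_{\mc I}(A)\le2N^2e^{-N/20}\mu_m(A)$.
\end{proof}

\subsection{The outer relation}

Away from $\{w=0\}$ we shrink the large coordinates of $w$, and restore the norm with a suitably chosen vertex. Define $\chi:E\to E$ by
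\[\chi(w)_l:=0.1\,w_l+0.9\max(-\tau,\min(w_l,\tau)).\]
This map is odd and satisfies
\begin{equation}\label{eq:chi}
0.1\,|w-w'|\le|\chi(w)-\chi(w')|\le|w-w'|,\qquad|\chi(w)-0.55\,w|\le0.45\,|w|.
\end{equation}

A vector of norm at most $1$ has at most $\ell:=\lfloor\tau^{-2}\rfloor\le\sqrt{\log N}$ large coordinates. Choose a set $\mc G=-\mc G\subseteq\{\pm1\}^{m+1}$ of size $N^{o(1)}$ that realizes every sign pattern on every set of $\ell$ coordinates. By a union bound, $O(2^\ell\ell\log N)$ random vectors and their negatives will do. Choose also a $\tau$-dense subset $\Theta_0\subseteq\Theta$ of size $O(1/\tau)$ that is invariant under adding $\pi$. A \emph{type} is a pair $(g,\vartheta)\in\mc G\times\Theta_0$, and its \emph{opposite} is $(-g,\vartheta+\pi)$.

To each type $(g,\vartheta)$ we assign $\ell+1$ vertices of $V_\vartheta$. Opposite types receive opposite vertices. Apart from this, all assigned vertices are required to have positions at least $10/\tau$ apart. A greedy choice achieves this, because only $N^{o(1)}$ vertices are needed.

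\begin{definition}
Let $y\in\sph^n$ with $|w|>r$. Choose a type $(g,\vartheta)$ such that $|\vartheta-\theta|\le\tau$ and $g$ agrees with the signs of the large coordinates of $w$. Choose a vertex $v$ assigned to this type such that $w$ has no large coordinate within $4/\tau$ of the position of $v$; one exists by the pigeonhole principle. Put
\[z:=\chi(w),\qquad\alpha:=\sqrt{1-|z|^2},\qquad x:=\frac{z+\alpha v}{|z+\alpha v|}.\]
The \emph{outer relation} $\mc O$ consists of the pairs $(x,y)$ obtained from all such choices.
\end{definition}

This relation is odd. Say that $u\in\mc V$ is \emph{near} $v$ if their positions are within $2/\tau$, and \emph{far} from $v$ otherwise. Lemma \ref{lem:sparse} and \eqref{eq:kernel} show that for all $u\in\mc V$,
\begin{equation}\label{eq:facts}
\la z,u\ra=0.1\la w,u\ra+o(1),\qquad\la w,u\ra=o(1)\text{ if $u$ is near }v,\qquad\la v,u\ra=o(1)\text{ if $u$ is far from }v.
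\end{equation}
In particular $\la w,v\ra$ and $\la z,v\ra$ are $o(1)$, and $x=z+\alpha v+o(1)$.

\begin{lemma}\label{lem:OO}
For $a,a'\in\mc O$ we have $\ex(a,a')\le\frac\pi2-cr^2+o(1)$.
\end{lemma}

\begin{proof}
First suppose $v'\ne-v$, so that $\la v,v'\ra\ge-o(1)$. We may assume $\delta\le\frac\pi2+0.1$, since otherwise $\ex(a,a')\le\frac\pi2-0.1$. By \eqref{eq:facts}, $\la v,z'\ra=0.1\la v,w'-w\ra+o(1)$, and similarly for $\la v',z\ra$. Put $B:=2\sin\frac\delta2\ge|w-w'|$. Then
\[\la x,x'\ra\ge\tfrac14|z+z'|^2-\tfrac14B^2-0.2B-o(1).\]
The quantity $\frac14B^2+0.2B$ is at most $0.8\sin\delta$ for $\delta\le\frac\pi2$, and at most $0.85$ for $\delta\le\frac\pi2+0.1$. Lemma \ref{lem:angle} gives $\ex(a,a')\le\frac\pi2-\frac14|z+z'|^2-\frac\delta{40}+o(1)$. This suffices, because $r\le10|z|\le5(|z+z'|+\delta)$.

If $v'=-v$, replace $a'$ by $-a'$. The two elements then have the same type and the same vertex, and we must bound $\delta-d(x,x')$. Since $\psi\le2\tau$, we have $\cos\delta\ge\la w,w'\ra$. If $|w-w'|\le r/2$, this is at least $r^2/2$ and we are done. So assume $|w-w'|>r/2$. Then $A:=|z-z'|\ge r/20$, and $|x-x'|\ge A-o(1)$.

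Let $J$ be the set of indices with $w_lw_l'<0$. Since the types agree, no coordinate in $J$ is large in both $w$ and $w'$. Thus $|z_l-z_l'|\ge2\min(|w_l|,|w_l'|)$ for $l\in J$, and
\[S:=\sum_{l\in J}\min(w_l^2,w_l'^2)\le A^2/4\le1.\]
Write $A^2/4=1-\cos\eta$ with $\eta\in[0,\frac\pi2]$. By Cauchy-Schwarz,
\[-\la w,w'\ra\le\sum_{l\in J}|w_lw_l'|\le\sqrt{S(2-S)}\le\sin\eta,\]
so $\delta\le\frac\pi2+\eta$. Put $\eta^*:=2\arcsin(A/2)$, so that $A\le\eta^*\le d(x,x')+o(1)$. Convexity of $\arcsin$ gives $\eta=2\arcsin(A/\sqrt8)\le\eta^*/\sqrt2$. Therefore $\delta-d(x,x')\le\frac\pi2-0.29A+o(1)$.
\end{proof}

\begin{lemma}\label{lem:OI}
For $a\in\mc O$ and $a'\in\mc I$ we have $\ex(a,a')\le\frac\pi2-cr^2+o(1)$.
\end{lemma}

\begin{proof}
Write $x'=z'+\alpha'v'$ with $z'=Z_{\theta'}(w')$. The element $a'$ is within $O(r)$ of $a^*:=(v',(0,e^{i\theta'}))$. We first show that
\begin{equation}\label{eq:singular}
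\ex(a,a^*)\le\tfrac\pi2-c|w|+o(1).
\end{equation}
The distance $\delta^*$ from $y$ to $(0,e^{i\theta'})$ satisfies $\cos\delta^*=t\cos\psi$, so $\delta^*\ge\arcsin|w|$. If $v'$ is far from $v$, then $\la x,v'\ra\ge-0.1|w|-o(1)$ by \eqref{eq:facts}, and Lemma \ref{lem:angle} gives \eqref{eq:singular}. If $v'$ is near $v$, then $\la x,v'\ra=\alpha\la v,v'\ra+o(1)$, and there are two cases. For $\psi\ge\frac\pi2$ we have $\delta^*\ge\frac\pi2$ and $d(x,v')\le\pi-|z|+o(1)$. For $\psi\le\frac\pi2$ we have $\delta^*\ge\psi$, so \eqref{eq:simplex} gives $d(x,v')\le\frac\pi2+\delta^*/\sqrt3+o(1)$. In both cases \eqref{eq:singular} follows.

By \eqref{eq:singular}, the lemma holds when $|w|$ exceeds a large absolute multiple of $r$. So assume $|w|=O(r)$. Now \eqref{eq:product} and \eqref{eq:simplex} give $d(x,x')\le\frac\pi2+0.6\,\delta+O(r)+o(1)$. This settles the case $\delta\ge\frac12$.

For $\delta<\frac12$ we estimate the four inner products that make up $\la x,x'\ra$.
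\begin{itemize}
\item By \eqref{eq:chi} and Lemma \ref{lem:Z}(2), the vectors $z$ and $Z_{\theta'}(w)$ make angles with $w$ of at most $\arcsin\frac9{11}<55^\circ$ and $30^\circ$. Their norms are at least $0.1|w|$ and $\lambda|w|$. So their inner product is at least $0.004\,r^2$, and $\la z,z'\ra\ge0.004\,r^2-O(r)|w-w'|$.
\item Since $\la w',v'\ra\ge0$, \eqref{eq:facts} gives $\la z,v'\ra\ge-0.1|w-w'|-o(1)$.
\item Some $u\in V_{\theta'}$ lies within $\psi+o(1)$ of $v$. Applying Lemma \ref{lem:Z}(4) to $u$ and using $\la w,v\ra=o(1)$, we get $\la v,z'\ra\ge-0.55|w-w'|-O(r)\psi-o(1)$.
\item By \eqref{eq:simplex}, $\la v,v'\ra\ge-\psi/\sqrt3-o(1)$.
\end{itemize}
We have $0.65^2+\frac13<0.87^2$. Hence \eqref{eq:product} gives
\[\la x,x'\ra\ge0.004\,r^2-0.9\,\delta-o(1)\ge0.004\,r^2-0.95\sin\delta-o(1).\]
Lemma \ref{lem:angle} completes the proof.
\end{proof}

\subsection{Tilting the equator}

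The relations $\mc I$ and $\mc O$ cover $\sph^n$ but need not cover $\sph^m$. We add a small perturbation of the equatorial inclusion.

\begin{definition}
Let $x\in\sph^m$, and let $u\in V_\theta$ be a point of $\mc V$ nearest to $x$. Put
\[y:=\big(x-(1-\cos\beta)\la x,u\ra u,\ \sin\beta\,\la x,u\ra e^{i\theta}\big).\]
The \emph{tilted equator} $\mc T$ consists of all pairs $(x,y)$ obtained in this way.
\end{definition}

This relation is odd. The point $y$ is the image of $(x,0)$ under a rotation by $\beta$, so $d((x,0),y)\le\beta$ and $\dis(\mc T)\le2\beta$.

\begin{lemma}\label{lem:T}
For $a\in\mc T$ and $a'\in\mc O\cup\mc I$ we have $|\ex(a,a')|\le\frac\pi2-\frac\beta3+o(1)$.
\end{lemma}

\begin{proof}
By oddness it suffices to bound $\delta-d(x,x')$. In both $\mc O$ and $\mc I$ we have $\la x',w'\ra\ge0.1|w'|^2-o(1)$. The triangle inequality through $(x,0)$ and $(x',0)$ therefore gives
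\[\delta\le\beta+d(x,x')+\tfrac\pi2-0.1|w'|^2+o(1).\]
This settles the case $|w'|^2\ge20\beta$. In the remaining case $\delta\le\frac\pi2+O(\sqrt\beta)$, so we may assume $d(x,x')\le0.1$.

Now $x'$ is within $O(\sqrt\beta)+o(1)$ of some $u'\in V_{\theta'}$, and so $d(x,u)\le d(x,u')\le\frac16$. Applying \eqref{eq:simplex} to $u$ and $-u'\in V_{\theta'+\pi}$ gives $\pi-\frac13\le\zeta_m+(\pi-\psi)/\sqrt3$. For large $m$ this forces $\psi\le\pi/3$. Since $|w-x|\le\beta^2$ and $\beta$ is small,
\begin{align*}
\cos\delta&\ge\la x',w'\ra-|w'|\,d(x,x')-\beta^2+\tfrac12t'\sin\beta\cos\tfrac16\\
&\ge\tfrac\beta3-0.95\sin d(x,x')-o(1).
\end{align*}
Apply Lemma \ref{lem:angle} with the roles of the two distances exchanged.
\end{proof}

\subsection{Matching the marginals}

Put $\mc Q:=\mc O\cup\mc T$, and view both spheres inside $\R^{n+1}$. Let $(x,y)\in\mc Q$. Up to an error $o(1)$, the difference $x-y$ is a sum of three bounded vectors: one with at most $\ell$ nonzero coordinates, a multiple of a point of $\mc V$, and a vector orthogonal to $E$. The set $\mc V$ lies on curves of total length $O(N)$. Hence there is a set $F=-F$ of cardinality $e^{o(m)}$ such that
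\begin{equation}\label{eq:net}
\operatorname{dist}(x-y,F)\le\eta\qquad\text{for all }(x,y)\in\mc Q,\qquad\text{where }1/m\le\eta=o(1).
\end{equation}
This alone implies that $\mc Q$ nearly preserves volume.

\begin{lemma}\label{lem:expand}
Fix $\rho>0$, let $m$ be large, and let $\{i,j\}=\{m,n\}$. Suppose that every point of a Borel set $A\subseteq\sph^i$ is related by $\mc Q$ to a point of $B\subseteq\sph^j$. Then $\mu_j(B^\rho)\ge\min(2\mu_i(A),0.9)$.
\end{lemma}

\begin{proof}
Let $T_\eta(A)$ be the set of points of $\R^{n+1}$ within $\eta$ of $\sph^i$ whose nearest point on $\sph^i$ lies in $A$. By symmetry, its volume is $\mu_i(A)$ times that of $T_\eta(\sph^i)$. Since $1/m\le\eta=o(1)$ and the codimension is at most $3$, the latter volume is $e^{o(m)}$ times the volume of the unit ball. The same holds for $T_{2\eta}(\sph^j)$. By \eqref{eq:net}, $T_\eta(A)\subseteq F+T_{2\eta}(B^{7\eta})$. Comparing volumes gives
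\[\mu_j(B^{7\eta})\ge e^{-o(m)}\mu_i(A).\]
We enlarge this set by a further distance $2h$, where $h:=\rho/3$. By the isoperimetric inequality on the sphere, the resulting measure is at least that obtained by enlarging a cap of equal measure. Let $s$ be the radius of this cap. If $s\ge\frac\pi2-h$, the enlarged cap has measure $1-o(1)$. Otherwise $\sin(u+h)\ge\sin u/\cos h$ for $0\le u\le s$, so the measure grows by a factor of at least $(\cos h)^{-(j-1)}$. For large $m$ this outweighs the factor $2e^{o(m)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
By Lemmas \ref{lem:OO}, \ref{lem:OI} and \ref{lem:T}, there is a small $\rho>0$, independent of $m$, such that $\ex\le\frac\pi2-4\rho$ on $\mc Q\times(\mc Q\cup\mc I)$ for all large $m$. Let $\mc Q^+$ be the closure of the set of pairs obtained from $\mc Q$ by moving each component by at most $\rho$. The relation $\mc Q^+\cup\mc I$ is odd, and by Lemma \ref{lem:inner} its distortion is at most $\zeta_m$.

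Put $\mu:=\mu_m-\mu_{\mc I}$ and $\nu:=\mu_n|_{\{|w|>r\}}$. These measures have equal mass, and $0.9\,\mu_m\le\mu\le\mu_m$. We check the condition of Theorem \ref{thm:strassen} for $\mc Q^+$. Let $A\subseteq\sph^m$ be closed. The set $\mc T(A)^\rho$ is contained in $\mc Q^+(A)\cap\{|w|>r\}$, so Lemma \ref{lem:expand} gives
\[\nu(\mc Q^+(A))\ge\min(2\mu_m(A),0.9).\]
This is at least $\mu(A)$ if $\mu_m(A)\le0.9$. Otherwise the set $B:=\{|w|>r\}\setminus\mc Q^+(A)$ has measure at most $0.1$. The $\rho$-neighborhood of $\mc O^{-1}(B)$ is disjoint from $A$. A second application of Lemma \ref{lem:expand} gives $\mu(\sph^m\setminus A)\ge0.9\cdot2\nu(B)\ge\nu(B)$, which is equivalent to $\mu(A)\le\nu(\mc Q^+(A))$.

Thus $\mc Q^+$ carries a coupling of $\mu$ and $\nu$. Adding the plan induced by the map in Lemma \ref{lem:inner}, we obtain a coupling of $\mu_m$ and $\mu_n$ concentrated on $\mc Q^+\cup\mc I$. The theorem follows from \eqref{eq:sandwich} and Theorem \ref{thm:lower}.
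\end{proof}

\begin{remark}[Finite exponents]
The equatorial coupling is the law of $(w/|w|,y)$, where $w$ is the projection of a uniform $y\in\sph^n$ to $\R^{m+1}$. Its support contains both $(x,y)$ and $(-x,y)$ whenever $w=0$, so its $p$-distortion tends to $\pi$ as $p\to\infty$. For the pairs in Theorems \ref{thm:circle} and \ref{thm:near} we have $2\dnp\le2\dninf<\pi$. So for each of these pairs, the equatorial coupling fails to be optimal for all large finite $p$.
\end{remark}

\section{Stability of invariant measures}\label{sec:haar}

A compact metric space is \emph{homogeneous} if its isometry group is transitive. We equip it with its unique invariant probability measure. It is \emph{weakly symmetric} if any two of its points are exchanged by an isometry. Examples include compact Riemannian symmetric spaces and compact groups with bi-invariant metrics.

\begin{theorem}\label{thm:haar}
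Let $X$ be weakly symmetric and $Y$ homogeneous. Suppose $\e:=\dgh(X,Y)>0$, and put $H:=1+\log N_X(\e)$. Then $\dnone(X,Y)\le C\e H$. If $X$ is geodesic, then also $\e\le\dninf(X,Y)\le C\e H$.
\end{theorem}

The proof is a multiscale form of Christensen's uniqueness argument for uniformly distributed measures \cite{C70}. Its last step passes from a boundary estimate to a bounded displacement, in the spirit of Laczkovich \cite{L92}.

\begin{proof}
Let $g:Y\to X$ be a Borel selection from an optimal closed correspondence. Put $\mu:=\mu_X$, $\nu:=g_*\mu_Y$ and $\sigma:=\nu-\mu$. Gluing couplings gives $\dnp(X,Y)\le\e+W_p(\mu,\nu)$, so it suffices to bound Wasserstein distances in $X$.

\medskip\noindent\textbf{Smoothing.} The quantity $\Phi(b):=\int e^{-b\,d_X(x,x')}d\mu(x')$ does not depend on $x$. Put $b_j:=2^{-j}/(16\e)$. Every closed $\e$-ball has measure at least $1/N_X(\e)$, so $\Phi(b_0)\ge e^{-H}$. Consider
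\[f_j(x):=\Phi(b_j)^{-1}\int e^{-b_jd_X(x,g(y))}\,d\mu_Y(y).\]
If $x$ corresponds to $y_0$, then $|d_X(x,g(y))-d_Y(y_0,y)|\le2\e$ for all $y$. Since $Y$ is homogeneous, it follows that $\sup f_j\le e^{4b_j\e}\inf f_j$. Also $\int f_j\,d\mu=1$. Hence $|\log f_j|\le2^{-j-2}$.

For $j\ge1$, let $P_j$ be the Markov kernel with density $e^{-b_jd_X}/\Phi(b_j)$ with respect to $\mu$. Let $P_0$ have density proportional to $e^{-b_0d_X}\mathbf 1_{d_X\le D}$, where $e^{-b_0D}=\Phi(b_0)/10$. Then $D\le C\e H$. The density of $P_j\nu$ is $f_j$ for $j\ge1$, and lies between $f_0-0.1$ and $f_0/0.9$ for $j=0$. Since $P_j\mu=\mu$,
\begin{equation}\label{eq:density}
|P_j\sigma|\le2^{-j-1}\mu\qquad\text{for all }j\ge0.
\end{equation}
Let $r_j$ be the mean length of a step of $P_j$. Then $r_0\le D$. For $j\ge1$ we have $r_j=-(\log\Phi)'(b_j)$, and convexity of $\log\Phi$ gives $b_{j+1}r_j\le\log\Phi(b_{j+1})-\log\Phi(b_j)$. Summing over $j$ yields
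\begin{equation}\label{eq:steps}
\sum_{j\ge0}2^{-j}r_j\le C\e H.
\end{equation}

\medskip\noindent\textbf{Telescoping.} Since $X$ is weakly symmetric, every isometry-invariant density on $X\times X$ is symmetric. This applies to the density of $P_jP_{j+1}$, so $P_j$ and $P_{j+1}$ commute. Consequently
\[P_0\sigma=\sum_{j\ge0}(P_j-P_{j+1})\sigma=\sum_{j\ge0}\big[(I-P_{j+1})P_j\sigma-(I-P_j)P_{j+1}\sigma\big].\]
Suppose a bounded function $\varphi$ satisfies $\int|\varphi-P_j\varphi|\,d\mu\le Mr_j$ for all $j$. Then \eqref{eq:density} and \eqref{eq:steps} give
\begin{equation}\label{eq:test}
\Big|\int\varphi\,d(P_0\nu)-\int\varphi\,d\mu\Big|\le C_0M\e H
\end{equation}
for an absolute constant $C_0$. If $\varphi$ is $1$-Lipschitz we can take $M=1$. Kantorovich duality then gives $W_1(P_0\nu,\mu)\le C_0\e H$. Since $W_\infty(\nu,P_0\nu)\le D$, the first assertion follows.

\medskip\noindent\textbf{The geodesic case.} Let $A\subseteq X$ be closed and nonempty. Put
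\[L:=2C_0\e H,\qquad\varphi:=\max(0,1-d_X(\cdot,A)/L),\qquad S:=\{0<\varphi<1\}.\]
Along any geodesic, the derivative of $\varphi$ is almost everywhere at most $\mathbf 1_S/L$ in absolute value. Move a fixed geodesic from $x$ to $x'$ by a Haar-random isometry $h$. This gives $\mathbb E|\varphi(hx)-\varphi(hx')|\le d_X(x,x')\mu(S)/L$. As the kernels $P_j$ are invariant, \eqref{eq:test} applies with $M=\mu(S)/L$. We also have $P_0\nu\ge\mu/2$ by \eqref{eq:density}. Therefore
\[P_0\nu(A)+\frac12\int_S\varphi\,d\mu\le\int\varphi\,d(P_0\nu)\le\mu(A)+\int_S\varphi\,d\mu+\frac12\mu(S),\]
and so $P_0\nu(A)\le\mu(A\cup S)$. Theorem \ref{thm:strassen} gives $W_\infty(P_0\nu,\mu)\le L$.
\end{proof}

For finite $X$, Theorem \ref{thm:haar} bounds the ratio $\dnone/\dgh$ by $C(1+\log|X|)$. We now show that this order is attained. The example is a metric version of Cameron's construction of two-graphs from trees \cite{C94}.

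\begin{proposition}\label{prop:sharp}
For every integer $L\ge1$ there are weakly symmetric spaces $X,Y$ of diameter $1$, with at most $60^L$ points each, such that $\dgh(X,Y)\le\frac1{2L}$ and $\dnone(X,Y)\ge\frac1{15}$.
\end{proposition}

\begin{proof}
Let $o_+,o_-$ be adjacent vertices of the $30$-regular tree. Consider pairs $(\xi,s)$, where $\xi$ is an end of the tree and $s=\pm1$. Fix one of the roots $o_\pm$. Given two pairs, let $k$ be the number of edges shared by the rays from this root to $\xi$ and $\xi'$, and put $\Lambda:=\max(0,1-k/L)$. Define
\[d_\pm\big((\xi,s),(\xi',s')\big):=\Lambda\,\frac{3\pm(-1)^kss'}4+(1-\Lambda)\,\frac{1-ss'}2.\]

These are pseudometrics. To see this, label three points so that $k_{12}\ge k_{13}=k_{23}$, and let $\Lambda=\Lambda_{13}$. If $s_1=s_2$, then $d_{13}=d_{23}\ge\Lambda/2\ge d_{12}/2$. If $s_1\ne s_2$, then
\[|d_{13}-d_{23}|\le1-\Lambda/2\le d_{12}\le1+\Lambda/2=d_{13}+d_{23}.\]
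Let $X$ and $Y$ be the metric quotients of $d_+$ and $d_-$. Each has $60\cdot29^{L-1}$ points. Automorphisms of the rooted tree, together with the global change of sign, exchange any two points.

Let $u(\xi)=\pm1$ record the side of the edge $o_+o_-$ on which $\xi$ lies. Match $(\xi,s)$ in $X$ with $(\xi,u(\xi)s)$ in $Y$. For two ends on the same side, changing the root changes $k$ by one and preserves $ss'$, so the distance changes by at most $1/L$. For two ends on opposite sides, $k=0$ for both roots and $ss'$ changes sign, so the distance is unchanged. Hence $\dgh(X,Y)\le\frac1{2L}$.

Finally, draw three independent pairs from any coupling. With probability at least $1-6/30$, all three values of $k$ vanish in both spaces. The triangle in $X$ then has an even number of sides of length $\frac12$, the triangle in $Y$ has an odd number, and all other sides have length $1$. Some side is therefore distorted by $\frac12$. This gives $3\dis_1\ge\frac45\cdot\frac12$.
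\end{proof}

\section{Discussion}

For the pairs of spheres treated here, requiring a correspondence to preserve volume does not increase its least possible distortion. Proposition \ref{prop:sharp} shows that on other homogeneous spaces it can increase it by an unbounded factor.

Our results leave three questions. The first is whether Theorem \ref{thm:near} holds for every $m$. Our proof uses large dimension both to choose the outer vertices and to correct the marginals, so small dimensions need another idea. The second is whether $\dninf(\sph^m,\sph^n)=\dgh(\sph^m,\sph^n)$ for all $m$ and $n$. The third is whether weak symmetry can be replaced by homogeneity in Theorem \ref{thm:haar}, where it served only to make the smoothing kernels commute.

\end{document}
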